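\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\emu}{\widehat{\mu}_n}
\newcommand{\enu}{\widehat{\nu}_m}
\newcommand{\eopt}{\epsilon_{opt}}

\title{An Elementary Error Analysis of\\ Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Huang, Jiao, Li, Liu, Wang and Yang on the convergence rate of generative adversarial networks (GANs) under H\"older integral probability metrics. The hard part of the original proof is the uniform approximation of H\"older functions by small networks with controlled Lipschitz constant. We show that this step can be dropped. It is enough for the discriminator to lie below the test function and nearly touch it at the $n$ data points, and one max--min formula achieves this with constant depth and width of order $\sqrt n$. The proof uses no bit extraction, multiplication networks, metric entropy or pseudo-dimension. It covers both estimators of the theorem, in every dimension and for every smoothness index.
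\end{abstract}

\noindent\textbf{Keywords:} Generative adversarial networks, ReLU networks, convergence rate, error decomposition, one-sided approximation

\section{Introduction}

A generative adversarial network \citep{goodfellow2014,arjovsky2017} estimates a distribution $\mu$ by the image $g_\#\nu$ of a known source distribution $\nu$ under a neural network $g$. Two distributions are compared through a class $\cF$ of test functions, by the integral probability metric
\[
d_\cF(\mu,\gamma) := \sup_{f\in\cF} \big( \bE_\mu[f] - \bE_\gamma[f] \big).
\]
Given the empirical distribution $\emu$ of $n$ observations, training minimizes $d_\cF(\emu,g_\#\nu)$ over a class $\cG$ of generator networks, with $\cF$ a class of discriminator networks.

\citet[Theorem 5]{huang2022} proved that this procedure learns every distribution on $[0,1]^d$ at the rate $n^{-\beta/d}\lor n^{-1/2}$ in the metric defined by the H\"older class $\cH^\beta$, with an extra logarithm when $2\beta=d$. Their discriminator has only about $\sqrt n$ neurons. Most of their proof goes into showing that such a network, with an explicit Lipschitz bound, approximates any $h\in\cH^\beta$ uniformly to within $n^{-\beta/d}$. The network stores Taylor coefficients as bit strings, extracts them, multiplies them by approximate monomials, and repairs the cell boundaries by iterated medians. The Lipschitz constant has to be followed through each of these stages.

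\subsection{Contributions}

We prove the same theorem by a shorter route, which rests on three observations.

First, \emph{the approximation need only be one-sided}. If $f\le h$ everywhere and $f\ge h-\delta$ at the data points, then $f$ separates $\emu$ from any other distribution as well as $h$ does, up to $\delta$. Away from the data we may simply put $f=-1$. So $f$ has only $n$ values to store, however fine a grid we use, and on a fine grid constants can replace Taylor polynomials.

Second, \emph{the Lipschitz constant can be read off a formula}. We define $f$ as a maximum of truncated pyramids and show that a small network computes it exactly. The slopes of the intermediate layers play no role.

Third, \emph{a generator of depth two is a curve of length $O(n)$}. Hence the error due to sampling from $\nu$ is controlled by a histogram on the real line, and no capacity bound for either network is needed.

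Both networks are built from a single known fact about splines in one variable, whose short proof we include. Beyond that we use only Taylor's theorem and the inequalities of Cauchy--Schwarz and Jensen.

\subsection{Preliminaries and Notation}

Throughout, $n\ge2$, $\beta>0$ and $b:=\beta\land1$, where $\land$ and $\lor$ denote minimum and maximum. The symbols $\precsim$, $\succsim$ and $\asymp$ hide constants that depend only on $d$ and $\beta$.

Let $\sigma(t)=t\lor0$. The class $\NN(W,L)$ consists of the functions computed by networks with activation $\sigma$, at most $L$ hidden layers, at most $W$ neurons in each, and an affine output. We write $\Lip(\bR^d,K,1)$ for the functions $\bR^d\to[-1,1]$ that are $K$-Lipschitz in the Euclidean norm.

\begin{definition}[H\"older class]
Write $\beta=s+r$ with $s\ge0$ an integer and $0<r\le1$. A function $h$ belongs to $\cH^\beta(\bR^d)$ if its partial derivatives of orders $0,\dots,s$ are bounded by $1$ in absolute value, and those of order $s$ are $r$-H\"older with constant $1$ in the Euclidean norm.
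\end{definition}

By the definition if $\beta\le1$, and by the mean value theorem otherwise, such a function satisfies
\begin{equation}\label{modulus}
|h(x)|\le1, \qquad |h(x)-h(y)|\le d\,\|x-y\|_\infty^{b}.
\end{equation}

\begin{definition}[Splines]
A \emph{spline with knots} $t_1<\dots<t_M$ is a continuous function $\bR\to\bR$ that is affine between consecutive knots and constant on $(-\infty,t_1]$ and on $[t_M,\infty)$. The set of splines with at most $M$ knots is denoted by $\cS(M)$.
\end{definition}

\subsection{Outline}

Section \ref{sec:main} states the theorem and reduces it to lemmas. Section \ref{sec:ext} records a consequence for low-dimensional targets, and Section \ref{sec:related} gives the sources of the ideas we use. The lemmas are proved in Section \ref{sec:proofs}.

\section{Error Analysis of GANs}\label{sec:main}

Let $\emu$ be the empirical distribution of i.i.d.\ points $X_1,\dots,X_n\sim\mu$, and $\enu$ that of $m$ i.i.d.\ points from $\nu$. Fix $\eopt\ge0$. For a distribution $\rho$ on $\bR$, consider any $g^*\in\cG$ with
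\begin{equation}\label{estimator}
d_\cF(\emu,g^*_\#\rho)\le \inf_{g\in\cG} d_\cF(\emu,g_\#\rho)+\eopt .
\end{equation}
The two GAN estimators are measurable choices of such a $g^*$. We write $g_n^*$ when $\rho=\nu$, and $g_{n,m}^*$ when $\rho=\enu$.

\subsection{Convergence Rates of GAN Estimators}

Let $c(\beta,d)$ be $1$ if $2\beta=d$ and $0$ otherwise, and put
\[
r_n:=n^{-\beta/d}\lor n^{-1/2}\log^{c(\beta,d)}n, \qquad W_0:=4\lceil\sqrt{3n}\,\rceil+2 \asymp \sqrt n .
\]

\begin{theorem}\label{main}
Let $\mu$ be a distribution on $[0,1]^d$, let $\nu$ be an absolutely continuous distribution on $\bR$, and let $\cH=\cH^\beta(\bR^d)$. Take
\begin{align*}
\cG&=\{g\in\NN(W_1,L_1): g(\bR)\subseteq[0,1]^d\}, && W_1=dW_0,\quad L_1=2,\\
\cF&=\NN(W_2,L_2)\cap\Lip(\bR^d,K,1), && W_2\ge4^dW_0,\quad L_2\ge2d+4,\quad K\ge8n .
\end{align*}
Then
\begin{align}
\bE[d_\cH(\mu,(g^*_n)_\#\nu)]-\eopt &\precsim r_n, \label{rate1}\\
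\bE[d_\cH(\mu,(g^*_{n,m})_\#\nu)]-\eopt &\precsim r_n+n/\sqrt m . \label{rate2}
\end{align}
In particular, writing $\widetilde W_2=W_2/\log_2W_2$ and $\widetilde L_2=L_2/\log_2L_2$, there are architectures with
\begin{equation}\label{budget}
W_1^2L_1\precsim n,\qquad W_2L_2\precsim n^{1/2}\log^2n,\qquad
K\precsim(\widetilde W_2\widetilde L_2)^{2+\sigma(4\beta-4)/d}\,\widetilde L_2\,2^{\widetilde L_2^2}
\end{equation}
for which $g_n^*$ attains the rate $r_n$, and so does $g^*_{n,m}$ whenever $m\succsim n^{2+2\beta/d}\log^6n$.
\end{theorem}

\begin{remark}
The last sentence is Theorem 5 of \citet{huang2022}. The first part gives slightly more: $W_2L_2\asymp\sqrt n$ and $m\succsim n^{2+2\beta/d}$ suffice, without logarithms. Moreover, the discriminator can be enlarged at will without increasing $m$.
\end{remark}

\subsection{Error Decomposition}

In the lemmas below, $\mu$, $\nu$, $\cG$, $\cF$ and $\cH$ are as in Theorem \ref{main}, and $\rho$ is any distribution on $\bR$. Except for Lemma \ref{target}, they are deterministic and hold for arbitrary points $X_1,\dots,X_n\in[0,1]^d$. We start with a one-sided version of the oracle inequality of \citet[Lemma 9]{huang2022}.

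\begin{lemma}\label{decomposition}
Suppose that for every $h\in\cH$ there is $f\in\cF$ with $f\le h$ on $\bR^d$ and $f(X_i)\ge h(X_i)-\delta$ for all $i$. Then every $g^*\in\cG$ satisfying \eqref{estimator} obeys
\[
d_\cH(\mu,g^*_\#\nu)\le \eopt+\inf_{g\in\cG}d_\cF(\emu,g_\#\rho)+\delta+d_\cH(\mu,\emu)+d_\cH(g^*_\#\rho,g^*_\#\nu).
\]
\end{lemma}

The terms after $\eopt$ are the generator approximation error, the discriminator approximation error and two statistical errors. Both approximation errors are bounded with the help of the following fact, which up to constants is due to \citet{daubechies2022}.

\begin{lemma}\label{spline}
For every integer $w\ge2$ we have $\cS(w^2)\subseteq\NN(4w+2,2)$. In particular, $\cS(3n)\subseteq\NN(W_0,2)$.
\end{lemma}

\subsubsection{Bounding Generator Approximation Error}

Since $\nu$ has no atoms, there are points $-\infty=z_0<z_1<\dots<z_{n^2}=\infty$ such that each interval $I_j:=(z_{j-1},z_j]\cap\bR$ has $\nu(I_j)=n^{-2}$. Define the histogram error
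\[
\Delta(\rho):=\sum_{j=1}^{n^2}\big|\rho(I_j)-n^{-2}\big| .
\]
The variable $\enu(I_j)$ has mean $n^{-2}$ and variance at most $n^{-2}/m$, so
\begin{equation}\label{histogram}
\Delta(\nu)=0,\qquad \bE[\Delta(\enu)]\le n/\sqrt m .
\end{equation}

\begin{lemma}\label{generator}
We have $\inf_{g\in\cG}d_\cF(\emu,g_\#\rho)\le\Delta(\rho)$.
\end{lemma}

\subsubsection{Bounding Discriminator Approximation Error}

The next lemma takes the place of uniform approximation. Its proof uses no property of $h$ other than \eqref{modulus}.

\begin{lemma}\label{minorant}
For every $h\in\cH$ and every integer $1\le N\le n$ there is $f\in\NN(4^dW_0,2d+4)\cap\Lip(\bR^d,8N,1)$ such that
\[
f\le h \ \text{ on } \bR^d, \qquad f(X_i)\ge h(X_i)-2dN^{-b}\quad (1\le i\le n).
\]
\end{lemma}

\subsubsection{Bounding Statistical Error}

The histogram error also controls the effect of replacing $\nu$ by $\rho$, for all generators at once.

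\begin{lemma}\label{source}
There is a constant $C=C(d)$ such that $d_\cH(g_\#\rho,g_\#\nu)\le\Delta(\rho)+Cn^{-b}$ for all $g\in\cG$.
\end{lemma}

The remaining estimate is known \citep{kloeckner2020}. It is the only place where higher derivatives of $h$ are used.

\begin{lemma}\label{target}
We have $\bE[d_\cH(\mu,\emu)]\precsim r_n$.
\end{lemma}

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{minorant} with $N=n$, the hypothesis of Lemma \ref{decomposition} holds with $\delta=2dn^{-b}$. Inserting Lemmas \ref{generator} and \ref{source} gives
\begin{equation}\label{pathwise}
d_\cH(\mu,g^*_\#\nu)\le\eopt+d_\cH(\mu,\emu)+2\Delta(\rho)+(2d+C)n^{-b}.
\end{equation}
Here $n^{-b}\le r_n$, because $n^{-\beta}\le n^{-\beta/d}$ and $n^{-1}\le n^{-1/2}$. Take $\rho=\nu$ or $\rho=\enu$ and then expectations. Lemma \ref{target} and \eqref{histogram} yield \eqref{rate1} and \eqref{rate2}.

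For the last assertion, choose $W_2=4^dW_0\lceil\log_2n\rceil$, $L_2=2d+4$ and $K=8n$. Then $W_1^2L_1\asymp n$, $W_2L_2\asymp\sqrt n\log n$ and $K\asymp\widetilde W_2^2$. As $\widetilde W_2,\widetilde L_2\ge1$, this implies \eqref{budget}. Finally, $m\succsim n^{2+2\beta/d}$ gives $n/\sqrt m\precsim n^{-\beta/d}\le r_n$. \qed

\begin{remark}
The proof works with any $N\le n$ such that $N^{-b}\le r_n$. So the requirement on $K$ can be lowered to $8\lceil\sqrt n\,\rceil$ if $d\ge2$, and to $8\lceil n^{1/d}\rceil$ if $\beta\le1$.
\end{remark}

\section{An Extension of the Main Theorem}\label{sec:ext}

The target enters the right side of \eqref{pathwise} only through $d_\cH(\mu,\emu)$. The same networks therefore adapt to low-dimensional data.

\begin{corollary}
Let $d^*\ge1$. Suppose that for every $j\ge0$, at most $C_02^{jd^*}$ dyadic cubes of side $2^{-j}$ have positive $\mu$-measure. Then \eqref{rate1} and \eqref{rate2} hold with $d$ replaced by $d^*$ in the definition of $r_n$, and with constants that also depend on $C_0$ and $d^*$.
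\end{corollary}

\begin{proof}
In the proof of Lemma \ref{target} the dimensions now satisfy $D_j\precsim2^{jd^*}$, so that proof runs with $d^*$ in place of $d$. Since $n^{-b}\le n^{-\beta/d^*}\lor n^{-1/2}$, the claim follows from \eqref{pathwise} and \eqref{histogram}.
\end{proof}

For comparison, \citet[Section 3.1]{huang2022} treat targets near a set of Minkowski dimension $d^*$, allowing additive noise, and enlarge the discriminator to $W_2L_2\asymp n^{d/(2d^*)}\log^2n$.

\section{Discussion and Related Works}\label{sec:related}

The theorem, and the plan of splitting the error into approximation and statistical terms, are due to \citet{huang2022}; an earlier decomposition of this kind appears in \citet{chen2020}. The later accounts that we know of, the thesis of \citet{yang2022thesis} and the survey of \citet[Lemma 6.6 and Theorem 6.8]{jiao2026}, keep the uniform approximation lemma. \citet{jiao2023} reach the optimal rate with norm-constrained discriminators. They avoid bit extraction but still emulate Taylor polynomials, and their bound requires width of order $n^{1+\beta/(2d)}$ for accuracy $n^{-\beta/d}$. For $\beta\le1$, \citet{hong2024} obtain this accuracy with optimal regularity and width of order $n$. Both widths exceed \eqref{budget}. The recent constructions of \citet{nagler2026} and \citet{bastian2026} also work with local Taylor coefficients.

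What we believe to be new is the use of a one-sided discriminator within the budget \eqref{budget}, and the treatment of the source sample through the length of the generator. The ingredients have precedents. Replacing a test function by a minorant determined by finitely many values is the idea behind the extension formula of \citet{mcshane1934}. It is also familiar from semi-discrete optimal transport, which \citet{stephanovitch2022} apply to Wasserstein GANs with a one-dimensional source. A direct network implementation of Lipschitz extension has width of order $n$ \citep[Chapter 9]{petersen2024}. To get down to $\sqrt n$ we round to a grid, number the grid points and look up a value, as in \citet{shen2020}. Splitting a grid into separated subgrids occurs in \citet{yarotsky2018}, and \citet{nakada2020} combine separated families of cubes by a maximum.

We claim no novelty for Lemmas \ref{spline} and \ref{target}, or for the generator in Lemma \ref{generator}, which is that of \citet{yang2022}. Our proof of Lemma \ref{spline} follows the scheme of \citet{daubechies2022}: the first layer places a few knots, and the second creates the others as zero crossings. Alternating signs are used for a similar purpose by \citet{yun2019}, and \citet{hong2024} obtain a better constant. The count of affine pieces in Lemma \ref{source} is standard \citep{telgarsky2015}. The proof of Lemma \ref{target} is the multiscale argument of \citet{dudley1969}, carried out with wavelets by \citet{kloeckner2020} and with Taylor polynomials by \citet{chakraborty2024}.

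The longer proof of \citet{huang2022} has by-products that ours lacks. It gives a uniform approximation result of independent use. It also allows other proportions of width to depth, such as very narrow and deep networks. These are not part of the statement of their theorem, and we do not recover them.

\section{Proofs of Technical Lemmas}\label{sec:proofs}

\subsection{Error Decomposition}

\begin{proof}[Proof of Lemma \ref{decomposition}]
Let $\gamma=g^*_\#\rho$. For $h\in\cH$ and the corresponding $f\in\cF$,
\[
\bE_{\emu}[h]-\bE_\gamma[h]\le\delta+\bE_{\emu}[f]-\bE_\gamma[f]\le\delta+d_\cF(\emu,\gamma).
\]
Hence $d_\cH(\emu,\gamma)\le\delta+d_\cF(\emu,\gamma)$. Insert this and \eqref{estimator} into the triangle inequality $d_\cH(\mu,g^*_\#\nu)\le d_\cH(\mu,\emu)+d_\cH(\emu,\gamma)+d_\cH(\gamma,g^*_\#\nu)$.
\end{proof}

\subsection{Representation of Splines}

\begin{proof}[Proof of Lemma \ref{spline}]
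Let $\phi\in\cS(w^2)$. After adding redundant knots, split the knots into $w$ consecutive groups $t_{i1}<\dots<t_{iw}$, $1\le i\le w$. Call $J_i=[t_{i1},t_{iw}]$ the $i$th block, and let $2c_{ij}$ be the jump in the slope of $\phi$ at $t_{ij}$.

Let $V$ be the space of splines whose knots are the $2w$ endpoints of the blocks. A member of $V$ is specified by an arbitrary affine function on each block. It is also a constant plus a linear combination of the $2w$ functions $\sigma(t-t_{i1})$ and $\sigma(t-t_{iw})$, which form our first layer. For $1\le j\le w$ define $u_j^+,u_j^-\in V$ by
\[
u_j^\pm(t)=(-1)^i\,\sigma(\pm c_{ij})\,(t-t_{ij}),\qquad t\in J_i .
\]
On $J_i$ we have $|u_j^+|-|u_j^-|=c_{ij}|t-t_{ij}|$. At both ends of the gap between $J_i$ and $J_{i+1}$ we have $(-1)^iu_j^\pm\ge0$, so $|u_j^\pm|$ is affine on that gap. Therefore
\[
v:=\phi-\sum_{j=1}^w\big(|u_j^+|-|u_j^-|\big)
\]
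is affine on every block and every gap, and constant on the two tails. That is, $v\in V$. Since $v=\sigma(v)-\sigma(-v)$ and $|u|=\sigma(u)+\sigma(-u)$, a second layer of $4w+2$ neurons gives $\phi$.
\end{proof}

\subsection{Bounding Generator Approximation Error}

\begin{proof}[Proof of Lemma \ref{generator}]
Let $T$ be the step function equal to $X_i$ on the $n$ intervals $I_j$ with $(i-1)n<j\le in$. Then $T_\#\nu=\emu$. As $T$ is constant on each $I_j$ and the functions in $\cF$ are bounded by $1$, we get $d_\cF(\emu,T_\#\rho)\le\Delta(\rho)$.

For small $\eta>0$, make $T$ continuous by linear interpolation on the set $U_\eta=\bigcup_{i=1}^{n-1}(z_{in},z_{in}+\eta)$, and call the result $g_\eta$. It takes values in $[0,1]^d$, and its coordinates lie in $\cS(2n)$. Applying Lemma \ref{spline} to each coordinate shows that $g_\eta\in\cG$. Moreover,
\[
d_\cF(\emu,(g_\eta)_\#\rho)\le\Delta(\rho)+2\rho(U_\eta).
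\]
The sets $U_\eta$ decrease to the empty set as $\eta\downarrow0$, so $\rho(U_\eta)\to0$.
\end{proof}

\subsection{Bounding Discriminator Approximation Error}

\begin{proof}[Proof of Lemma \ref{minorant}]
\textbf{Step 1}: The function. For $k\in\Lambda:=\{0,\dots,N\}^d$ let $B_k=\{x\in\bR^d:\|Nx-k\|_\infty\le3/4\}$. For each $i$ choose $k(i)\in\Lambda$ with $\|NX_i-k(i)\|_\infty\le1/2$. Put $a_k=1+\min_{B_k}h$ if $k$ is one of the $k(i)$, and $a_k=0$ otherwise. Thus $0\le a_k\le2$, and at most $n$ of these numbers are nonzero. Define
\[
f:=-1+\max_{k\in\Lambda}p_k,\qquad p_k(x):=\min\big\{a_k,\ \sigma(6-8\|Nx-k\|_\infty)\big\}.
\]
Each $p_k$ is $8N$-Lipschitz with values in $[0,2]$, so $f\in\Lip(\bR^d,8N,1)$. We have $p_k\le a_k\le1+h$ on $B_k$ and $p_k=0\le1+h$ elsewhere, so $f\le h$. Finally, $p_{k(i)}(X_i)=a_{k(i)}$, and $X_i$ lies in the cube $B_{k(i)}$ of side $3/(2N)$. By \eqref{modulus}, $f(X_i)\ge h(X_i)-2dN^{-b}$.

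\medskip
\noindent\textbf{Step 2}: Reduction to splines. The linear form $\iota(y)=\sum_{l=1}^d(N+1)^{l-1}y_l$ takes distinct integer values on $\Lambda$. Hence
\[
A(t):=\sum_{k\in\Lambda}a_k\,\sigma(1-|t-\iota(k)|)
\]
is nonnegative, belongs to $\cS(3n)$, and satisfies $A(\iota(k))=a_k$.

Fix a parity $q\in\{0,1\}$, and let $j$ range over the integers of that parity in $\{0,\dots,N\}$. The intervals $\{t:|Nt-j|\le3/4\}$ are disjoint, and there are at most $n$ of them. Let $\psi_q\in\cS(2n)$ take the value $j$ on the interval indexed by $j$, and let $\tau_q(t):=\sum_j\sigma(6-8|Nt-j|)$, which belongs to $\cS(3n)$. We claim that for all $e\in\{0,1\}^d$ and $x\in\bR^d$,
\begin{equation}\label{identity}
\max_{k\equiv e \ (\mathrm{mod}\ 2)}p_k(x)
=\min\Big\{A\big(\iota(\psi_{e_1}(x_1),\dots,\psi_{e_d}(x_d))\big),\ \tau_{e_1}(x_1),\dots,\tau_{e_d}(x_d)\Big\}.
\end{equation}
Indeed, the cubes $B_k$ with $k\equiv e$ are disjoint. If $x$ lies in one of them, then $\psi_{e_l}(x_l)=k_l$ and $\tau_{e_l}(x_l)=6-8|Nx_l-k_l|$ for every $l$, so both sides equal $p_k(x)$. If $x$ lies in none, then $\tau_{e_l}(x_l)=0$ for some $l$, and both sides vanish.

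\medskip
\noindent\textbf{Step 3}: The network. By Lemma \ref{spline}, two layers of width $4dW_0$ compute all the values $\psi_q(x_l)$ and $\tau_q(x_l)$. Two more layers, of width $2^dW_0+2d$, apply $A$ for every $e$ and carry along the nonnegative numbers $\tau_q(x_l)$. For $u\ge0$,
\[
u\land v=\sigma(u)-\sigma(u-v),\qquad u\lor v=\sigma(u)+\sigma(v-u).
\]
So $d$ further layers form the $2^d$ minima in \eqref{identity}, and another $d$ layers form their maximum, which is $f+1$. These layers have width at most $2^d(d+1)$. Altogether $f\in\NN(4^dW_0,2d+4)$.
\end{proof}

\subsection{Bounding Statistical Error}

\begin{proof}[Proof of Lemma \ref{source}]
The first layer of $g$ cuts $\bR$ into at most $W_1+1$ intervals on which all its neurons are affine. The second layer cuts each of these into at most $W_1+1$ pieces. On every piece $g$ is affine, so it traces a segment in $[0,1]^d$, of $\ell_\infty$-length at most $1$. The $\ell_\infty$-lengths $\ell_j$ of the curves $g|_{I_j}$ therefore satisfy $\sum_j\ell_j\le(W_1+1)^2$.

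Let $h\in\cH$ and $M_j=\sup_{I_j}h\circ g\in[-1,1]$. By \eqref{modulus}, $h\circ g\ge M_j-d\ell_j^b$ on $I_j$. Using the concavity of $t\mapsto t^b$, we obtain
\[
\bE_\rho[h\circ g]-\bE_\nu[h\circ g]
\le\sum_{j=1}^{n^2}\big(\rho(I_j)-n^{-2}\big)M_j+\frac d{n^2}\sum_{j=1}^{n^2}\ell_j^b
\le\Delta(\rho)+d\left(\frac{(W_1+1)^2}{n^2}\right)^{b}.
\]
Since $W_1+1\le13d\sqrt n$, the last term is at most $169d^3n^{-b}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{target}]
Write $R(v)=\bE_\mu[v]-\bE_{\emu}[v]$. Consider the nested partitions of $[0,1]^d$ into dyadic cubes of side $2^{-j}$, $j\ge0$. Let $V_j$ be the space of functions that are polynomials of degree at most $s$ on each cube of level $j$. Its image in $L^2(\mu)$ has dimension $D_j\precsim2^{jd}$; let $v_1,\dots,v_{D_j}\in V_j$ represent an orthonormal basis. The $\mu$-null functions in $V_j$ form a finite-dimensional space, so almost surely $R$ vanishes on all of them. Since $\bE[R(v_l)^2]\le1/n$, the inequalities of Cauchy--Schwarz and Jensen give
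\begin{equation}\label{finite}
\bE\Big[\sup_{v\in V_j,\ \|v\|_\infty\le1}R(v)\Big]\le\bE\Big[\Big(\sum_{l=1}^{D_j}R(v_l)^2\Big)^{1/2}\Big]\le\sqrt{D_j/n}.
\end{equation}

For $h\in\cH$, let $h_j\in V_j$ agree on each cube with the degree-$s$ Taylor polynomial of $h$ at its center, and let $h_{-1}=0$. Taylor's theorem gives $|h-h_j|\precsim2^{-j\beta}$ on $[0,1]^d$. Hence $h_j-h_{j-1}\in V_j$ has supremum norm $\precsim2^{-j\beta}$. Writing $h=(h-h_J)+\sum_{j=0}^J(h_j-h_{j-1})$ and using \eqref{finite}, we find
\[
\bE[d_\cH(\mu,\emu)]\precsim2^{-J\beta}+n^{-1/2}\sum_{j=0}^J2^{j(d/2-\beta)}.
\]
Take $J=\lceil d^{-1}\log_2n\rceil$. The first term is at most $n^{-\beta/d}$. The second is of order $n^{-\beta/d}$ if $2\beta<d$, of order $n^{-1/2}\log n$ if $2\beta=d$, and of order $n^{-1/2}$ if $2\beta>d$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Arjovsky et~al.(2017)]{arjovsky2017}
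M.~Arjovsky, S.~Chintala and L.~Bottou.
Wasserstein generative adversarial networks.
In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Bastian et~al.(2026)]{bastian2026}
P.~Bastian, T.~Kutta and S.~Langer.
Sequential monitoring of concept drift with neural networks.
arXiv:2612.01521, 2026.

\bibitem[Chakraborty and Bartlett(2024)]{chakraborty2024}
S.~Chakraborty and P.~L. Bartlett.
On the statistical properties of generative adversarial models for low intrinsic data dimension.
arXiv:2401.15801, 2024.

\bibitem[Chen et~al.(2020)]{chen2020}
M.~Chen, W.~Liao, H.~Zha and T.~Zhao.
Distribution approximation and statistical estimation guarantees of generative adversarial networks.
arXiv:2002.03938, 2020.

\bibitem[Daubechies et~al.(2022)]{daubechies2022}
I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin and G.~Petrova.
Nonlinear approximation and (deep) ReLU networks.
\emph{Constructive Approximation}, 55:127--172, 2022.

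\bibitem[Dudley(1969)]{dudley1969}
R.~M. Dudley.
The speed of mean Glivenko--Cantelli convergence.
\emph{Annals of Mathematical Statistics}, 40:40--50, 1969.

\bibitem[Goodfellow et~al.(2014)]{goodfellow2014}
I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville and Y.~Bengio.
Generative adversarial nets.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Hong and Kratsios(2024)]{hong2024}
R.~Hong and A.~Kratsios.
Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity.
arXiv:2409.12335, 2024.

\bibitem[Huang et~al.(2022)]{huang2022}
J.~Huang, Y.~Jiao, Z.~Li, S.~Liu, Y.~Wang and Y.~Yang.
An error analysis of generative adversarial networks for learning distributions.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2105.13010.

\bibitem[Jiao et~al.(2023)]{jiao2023}
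Y.~Jiao, Y.~Wang and Y.~Yang.
Approximation bounds for norm constrained neural networks with applications to regression and GANs.
\emph{Applied and Computational Harmonic Analysis}, 65:249--278, 2023.

\bibitem[Jiao et~al.(2026)]{jiao2026}
Y.~Jiao, P.~Wu, J.~Z. Yang and P.~Zhang.
Error analysis of deep learning.
arXiv:2611.23321, 2026.

\bibitem[Kloeckner(2020)]{kloeckner2020}
B.~Kloeckner.
Empirical measures: regularity is a counter-curse to dimensionality.
\emph{ESAIM: Probability and Statistics}, 24, 2020. arXiv:1802.04038.

\bibitem[McShane(1934)]{mcshane1934}
E.~J. McShane.
Extension of range of functions.
\emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem[Nagler(2026)]{nagler2026}
T.~Nagler.
Optimal approximation of smooth functions by ReLU neural networks.
arXiv:2610.22693, 2026.

\bibitem[Nakada and Imaizumi(2020)]{nakada2020}
R.~Nakada and M.~Imaizumi.
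Adaptive approximation and generalization of deep neural network with intrinsic dimensionality.
\emph{Journal of Machine Learning Research}, 21, 2020.

\bibitem[Petersen and Zech(2024)]{petersen2024}
P.~Petersen and J.~Zech.
Mathematical theory of deep learning.
arXiv:2407.18384, 2024.

\bibitem[Shen et~al.(2020)]{shen2020}
Z.~Shen, H.~Yang and S.~Zhang.
Deep network approximation characterized by number of neurons.
\emph{Communications in Computational Physics}, 28:1768--1811, 2020.

\bibitem[St\'ephanovitch et~al.(2022)]{stephanovitch2022}
A.~St\'ephanovitch, U.~Tanielian, B.~Cadre, N.~Klutchnikoff and G.~Biau.
Optimal 1-Wasserstein distance for WGANs.
arXiv:2201.02824, 2022.

\bibitem[Telgarsky(2015)]{telgarsky2015}
M.~Telgarsky.
Representation benefits of deep feedforward networks.
arXiv:1509.08101, 2015.

\bibitem[Yang(2022)]{yang2022thesis}
Y.~Yang.
\emph{Learning Distributions by Generative Adversarial Networks: Approximation and Generalization}.
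PhD thesis, Hong Kong University of Science and Technology, 2022. arXiv:2205.12601.

\bibitem[Yang et~al.(2022)]{yang2022}
Y.~Yang, Z.~Li and Y.~Wang.
On the capacity of deep generative networks for approximating distributions.
\emph{Neural Networks}, 145:144--154, 2022.

\bibitem[Yarotsky(2018)]{yarotsky2018}
D.~Yarotsky.
Optimal approximation of continuous functions by very deep ReLU networks.
In \emph{Conference on Learning Theory}, 2018.

\bibitem[Yun et~al.(2019)]{yun2019}
C.~Yun, S.~Sra and A.~Jadbabaie.
Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\end{thebibliography}
\end{document}
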